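# The Exact Trade-off between Model Selection and Confidence in Parameter-free Stochastic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free stochastic algorithms compete with predictors of unknown norm almost as well as if the norm were known. Their guarantees hold in expectation, or at a confidence level supplied in advance. We prove that this limitation is unavoidable and determine its size. Suppose that a learner has median excess risk $A(U)/\sqrt T$ on targets of norm $U$, and excess risk $C(z)/\sqrt T$ with probability $1-e^{-z^2/2}$ on the zero target. For convex Lipschitz losses, the achievable pairs are those with
$$\sqrt{A(U)}+\sqrt{C(z)}\ \ge\ \sqrt{Uz},$$
up to a constant shift of $z$ and lower-order terms in $A$. Each pair is attained by a convex regularizer. In particular, the rate $U\sqrt{2\gamma\ln U/T}$ forces a polynomial tail, whose best possible index is $\gamma$. We also answer a question of Orabona (2014) about the algorithm PiSTOL. Its rates do not hold with high probability for labels in $[-1,1]$. Its worst-case rates do hold for binary labels and losses that attain their minimum.

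## 1 Introduction

The step size of Stochastic Gradient Descent (SGD) acts as a regularization parameter, and its best value depends on the norm $U$ of the unknown target. Parameter-free algorithms remove this dependence at a logarithmic cost [19, 16]. Orabona [18] brought them to statistical learning with PiSTOL, which selects the model while it trains. Up to logarithms, PiSTOL attains the optimal capacity-independent rates in a Reproducing Kernel Hilbert Space (RKHS).

Those rates are proved in expectation, and [18] asks whether they hold with high probability under the same hypotheses. High-probability bounds have since been obtained for other parameter-free methods [4, 20, 10, 13]. These methods take the failure probability $\delta$ as an input, so they have one parameter left. Untuned SGD has a good bound at all confidence levels at once [15], but it pays $U^2$ in place of $U$.

One would like an algorithm with both advantages. *We show that none exists, and we find the exact frontier between adaptation to the norm and adaptation to the confidence level.* The lower bound holds for all learners, whatever their running time. Every regularizer $\|f\|_K^q$ with $q>1$ lies on the frontier, including the leading constants. The logarithmic rates of parameter-free learning lie at the end of the frontier where tails are polynomial.

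We fix notation in Sec. 2 and explain the phenomenon in Sec. 3. Sec. 4 gives the frontier for Lipschitz losses. Sec. 5 treats the margin losses of [18], which have a different frontier, and answers the question about PiSTOL. Earlier work is discussed in Sec. 6 and open problems in Sec. 7. The Appendix contains a one-pass algorithm and all the proofs.

## 2 Problem Setting and Definitions

Let $\mathcal H_K$ be the RKHS of a Mercer kernel on a compact set $\mathcal X$. We assume $K(\boldsymbol x,\boldsymbol x)\le1$, with equality at some point $\boldsymbol x_\circ$. The loss $\ell(p,y)\ge0$ is convex and 1-Lipschitz in the prediction $p$. The samples $(\boldsymbol x_t,y_t)_{t=1}^T$ are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$.

We write $\mathcal E(f)=\mathbb E\,\ell(f(\boldsymbol x),y)$ for the risk and $\hat{\mathcal E}(f)$ for the empirical risk, and we assume $\mathcal E(0)<\infty$. The *excess risk* is $\Delta(f)=\mathcal E(f)-\inf\mathcal E$, with the infimum over all measurable functions. We say that $\rho$ has a *target of norm at most $U$* if this infimum is attained by some $f^\ell_\rho\in\mathcal H_K$ with $\|f^\ell_\rho\|_K\le U$.

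A *learner* is any map, possibly randomized, from the samples to a function $\hat f$. It may depend on $T$, $K$ and $\ell$. We index confidence levels by
$$z=\sqrt{2\ln(1/\delta)}.$$

- A learner has *norm profile* $A$ if, for every $U$ and every $\rho$ with a target of norm at most $U$, we have $\Delta(\hat f)\le A(U)/\sqrt T$ with probability at least $1/2$.
- It has *tail profile* $C$ if, for every $z$ and every $\rho$ with zero target, we have $\Delta(\hat f)\le C(z)/\sqrt T$ with probability at least $1-e^{-z^2/2}$.

Any bound valid for all norms and all confidence levels implies two such profiles. Our lower bounds use only these weak requirements. The regularized learners that match them compete with every $h\in\mathcal H_K$, with no assumption on the target.

A *margin loss* has the form $\ell(yp)$ with $y\in[-1,1]$. This is the statistical setting of [18]. Its *source condition* is $f^\ell_\rho=L_K^\beta g$, where $L_K$ is the integral operator of the kernel, $0<\beta\le\frac12$, and we normalize $\|g\|_{L^2}\le1$. If the loss is also $H$-smooth, then for every $\mu>0$ some $h\in\mathcal H_K$ has $\Delta(h)\le\frac H2\mu^{2\beta}$ and $\|h\|_K\le\mu^{\beta-1/2}$. See [6, Proposition 8.5] and [18, Appendix D]. Taking $\mu=T^{-1/(2\beta+1)}$ gives
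$$\Delta(h)+\|h\|_K/\sqrt T=O\big(T^{-\frac{2\beta}{2\beta+1}}\big).\tag{1}$$

## 3 A Gentle Start: Three Regularizers and a Biased Coin

We begin with a deviation bound that holds at all scales. A union bound over dyadic norms would cost an iterated logarithm, which the convexity of the loss allows us to avoid.

**Lemma 1.** *Let*
$$Z=\sqrt T\,\sup_{f\in\mathcal H_K\setminus\{0\}}\frac{\big|(\mathcal E-\hat{\mathcal E})(f)-(\mathcal E-\hat{\mathcal E})(0)\big|}{\|f\|_K}.$$
*Then $\mathbb EZ\le60$, and $P(Z>z+60)\le e^{-z^2/2}$ for all $z>0$.*

Now consider the regularized learner
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal H_K}\ \hat{\mathcal E}(f)+\psi(\|f\|_K)/\sqrt T.\tag{2}$$
Let $\xi=z+60$ and $\|h\|_K\le U$. Lemma 1 bounds $\sqrt T(\mathcal E(\hat f)-\mathcal E(h))$ as follows.

- If $U$ is known, let $\psi$ be the constraint $\|f\|_K\le U$. The bound is $2U\xi$, for all $z$.
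- If $z$ is known, let $\psi(r)=\xi r$. The bound is $2U\xi$, for all $U$.
- If neither is known, we can try $\psi(r)=r^2$. The bound is $U^2+U\xi+\xi^2/4$.

A biased coin shows why something must be lost in the last case. Take the absolute loss, a single input, and labels equal to $0$ or $U$. Suppose that the labels favor $U$ by $m$ standard deviations. A learner with norm profile $A$ must then move at least halfway to $U$, as soon as $m\ge2A(U)/U$. Under the opposite bias the target is zero, but the same samples still appear with probability $e^{-O(m^2)}$. The move then costs about $mU/\sqrt T$. If $A(U)\approx U\sqrt{\ln U}$, this probability is only a power of $1/U$.

In the next section we show that this example, with its two biases optimized, is the only obstruction.

## 4 The Frontier for Lipschitz Losses

**Theorem 1.** *Let $\ell(p,y)=|p-y|$, $U>0$ and $0<u<z$. Assume that a learner satisfies:*

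- *$\Delta(\hat f)\le A/\sqrt T$ with probability at least $2e^{-u^2/2}$, whenever the target has norm at most $U$;*
- *$\Delta(\hat f)\le C/\sqrt T$ with probability at least $1-e^{-z^2/2}$, whenever the target is zero.*

*Then*
$$\sqrt A+\sqrt C\ \ge\ \Big(U\sqrt T\,\tanh\frac{z-u}{\sqrt T}\Big)^{1/2}.$$
*In particular, the profiles of every learner satisfy*
$$\sqrt{A(U)}+\sqrt{C(z)}\ge\sqrt{U(z-2)}\qquad\text{for all }U>0,\ \ 2\le z\le T^{1/3}.\tag{3}$$

The converse holds for every kernel and loss allowed in Sec. 2.

**Theorem 2.** *Let $A:[0,\infty)\to[0,\infty)$ and $C:[0,\infty)\to[0,\infty]$, with $C$ finite at some positive point. Assume that*
$$\sqrt{A(U)}+\sqrt{C(z)}\ge\sqrt{Uz}\qquad\text{for all }U,z\ge0.\tag{4}$$
*Define $m(r)=\sup_{z\ge0}\big(z-C(z)/r\big)_+$ and $\psi(r)=\int_0^rm$. Then $\psi$ is convex. For every $z>0$, with probability at least $1-e^{-z^2/2}$, the learner (2) satisfies*
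$$\sqrt T\big(\mathcal E(\hat f)-\mathcal E(h)\big)\le\max\{A(U),\,C(z+60)\}+2U(z+60)\tag{5}$$
*for all $U\ge0$ and all $h$ with $\|h\|_K\le U$.*

These two theorems are our main result. When $C$ is finite, the learner of Theorem 2 has tail profile $C(z+60)$ and norm profile $A(U)+O(U+1)$. The extra term is of lower order, because (4) then forces $A(U)/U\to\infty$.

The theorems also settle the intermediate pairs $(U,z)$, up to a constant factor and the shift in $z$. Take any learner, let $A$ and $C$ be its smallest profiles for the absolute loss, and suppose that $A$ is finite. For $\delta\le\frac12$, its worst-case $(1-\delta)$-quantile of $\sqrt T\Delta$ on targets of norm at most $U$ is at least $\max\{A(U),C(z)\}$. By (3), Theorem 2 applies to $A$ and to $C(\cdot+2)$, set to $+\infty$ beyond $T^{1/3}-2$. By (4), the resulting bound (5) is at most $9\max\{A(U),C(z+62)\}$ whenever $z+62\le T^{1/3}$. In this sense every learner is matched by a convex regularizer.

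We now give three consequences. Their lower bounds refer to the absolute loss. The first rules out every bound of the form $(1+U)\,\mathrm{polylog}(U,T,1/\delta)/\sqrt T$.

**Corollary 1.** *If $A(\sqrt T)\le M\sqrt T$ with $1\le M\le(T^{1/3}-2)/9$, then some distribution with zero target has $P(\Delta(\hat f)>1)\ge e^{-61M^2}$.*

The second shows that the leading constant of a parameter-free rate determines the best possible tail.

**Corollary 2.** *Fix $\gamma,M>0$. Assume that, for all $U\ge1$, the median or the mean of $\sqrt T\Delta(\hat f)$ is at most $U(\sqrt{2\gamma\ln U}+M)$ on targets of norm at most $U$. Then*
$$C(z)\ge\delta^{-1/\gamma+o(1)}\qquad\text{as }\delta\to0,\text{ uniformly over }T\ge z^3.$$
*Conversely, for every $\gamma>0$ a learner of the form (2) satisfies the median bound for some $M$ and has $C(z)=\delta^{-1/\gamma+o(1)}$.*

A bound on the mean gives $C(z)\le M/\delta$ by Markov's inequality, so it requires $\gamma\ge1$ for large $T$. The algorithm of [21], after averaging, attains $\gamma=1$. Hence its constant $\sqrt2$ is optimal even for independent data and arbitrary learners. Moreover, *for every learner with this optimal constant, Markov's inequality gives the correct tail exponent.*

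**Corollary 3.** *Fix $q>1$ and $\lambda>0$. If $A(U)\le(1+o(1))\lambda U^q$ as $U\to\infty$, uniformly in $T$, then*
$$C(z)\ge(1-o(1))\Big(1-\frac1q\Big)^2(q^2\lambda)^{-\frac1{q-1}}\,z^{\frac q{q-1}}\qquad\text{as }z\to\infty,\ T\ge z^3.$$
*Both bounds are attained together by (2), with $\psi(r)$ a multiple of $r^q$.*

For example, $\psi(r)=2\lambda r^2$ has profiles asymptotic to $\lambda U^2$ and $\ln(1/\delta)/(8\lambda)$. Neither constant can be lowered without raising the other. Appendix A attains the same orders of magnitude in one pass, at the cost of SGD.

## 5 Margin Losses and the Tails of PiSTOL

Theorem 1 uses large labels. The regret analysis of [18] allows them, but its statistical setting does not. With a margin loss, no predictor can gain more than $\ell(0)$ on one sample, and this changes the frontier. Our examples use the smoothed hinge loss
$$\ell_\circ(v)=\begin{cases}1-v,&v\le\frac12,\\ \frac12(\frac32-v)^2,&\frac12\le v\le\frac32,\\ 0,&v\ge\frac32,\end{cases}$$
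which is 1-Lipschitz and 1-smooth.

**Theorem 3.** *Use the margin loss $\ell_\circ$, and let $U\ge1$, $z\ge2$ and $Uz^2\le T$. Assume that a learner has norm profile $A$. Assume also that $\Delta(\hat f)\le C/\sqrt T$ with probability at least $1-e^{-z^2/2}$ on targets of norm at most 1. Then*
$$\max\{A(U),C\}\ge z\sqrt U/80.$$

**Theorem 4.** *There are universal constants $c_1,c_2>0$ with the following property. Assume $\ell(0,y)\le1$ for all $y$, and let $N=c_1\sqrt T\ge1$. Let $A$ be continuous and nondecreasing, with*
$$A(U)+C(z)\ge U+z\sqrt U\qquad\text{for }1\le U\le N,\ \ 1\le z\le\sqrt N.$$
*Let $\hat f$ minimize $\hat{\mathcal E}(f)+c_2A(\max\{1,\|f\|_K\})/\sqrt T$ over $\|f\|_K\le N$. Then, for $U$ and $z$ in the same range, with probability at least $1-e^{-z^2/2}$,*
$$\mathcal E(\hat f)-\inf_{\|h\|_K\le U}\mathcal E(h)\le2c_2\big(A(U)+C(z)\big)/\sqrt T.$$

The two conditions agree up to constants whenever $A(U)\ge U$, which is the rate of optimally tuned SGD.

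Consider the parameter-free end, where $A(U)\le MU$ for all $U\ge1$ and some $M\ge1$. Theorem 3 with $\sqrt U=z/(160M)$ gives
$$C\ge\frac{\ln(1/\delta)}{6400M}\qquad\text{for }160M\le z\le T^{1/4}.$$
So sub-Gaussian deviations remain impossible. Exponential deviations are possible: take $A(U)=2U$ and $C(z)=z^2/4$ in Theorem 4. This is essentially the regularizer $\|f\|_K/\sqrt T$ singled out in [18, Sec. 6].

PiSTOL is far from this frontier. The cause is the dependence of its regret bound on the observed gradients. Run an online algorithm on the losses $\ell_t(p)=\ell_\circ(y_tp)$. Let $f_t$ be its iterates, $s_t=\ell_t'(f_t(\boldsymbol x_t))$, and $\bar f_T=\frac1T\sum_tf_t$.

**Theorem 5.** *Let $1\le\Lambda\le T/16$. Assume that, on every sequence and for all $\|h\|_K\le T$,*
$$\sum_{t=1}^T\big[\ell_t(f_t(\boldsymbol x_t))-\ell_t(h(\boldsymbol x_t))\big]\le\frac T8+\|h\|_K\Big(\sqrt{\Lambda\textstyle\sum_t|s_t|}+\Lambda\Big).\tag{6}$$
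*Then there is a distribution with labels in $[-1,1]$ and a target of norm at most 1, satisfying the source condition for every $\beta$, such that*
$$P\big(\Delta(\bar f_T)\ge1/12\big)\ge e^{-24\Lambda}.$$

For fixed parameters and large $T$, PiSTOL satisfies (6) with $\Lambda=O(\ln T)$ by [18, Theorem 1]. So do the later algorithms whose regret depends on squared gradients [7, 17], because $s_t^2\le|s_t|$. All of them therefore have constant excess risk with probability $T^{-O(1)}$. No bound of the form $T^{-c}\,\mathrm{polylog}(T/\delta)$ with $c>0$ holds uniformly under the hypotheses of [18, Theorem 2]. This answers the question of [18] in the negative.

The experiments that suggested the question used binary labels. In that case the answer is positive.

**Theorem 6.** *Let the labels be $\pm1$, and let the margin loss attain its minimum at some $B>0$. Fix $h\in\mathcal H_K$. Assume that a deterministic online algorithm chooses $f_t$ before seeing $(\boldsymbol x_t,y_t)$, and has regret at most $R\ge0$ against $h$ on every sequence of length at most $T$. Then, with probability at least $1-2e^{-z^2/2}$,*
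$$\Delta(\bar f_T)\le(2+z^2)\left(\Delta(h)+\frac{R+(B+\|h\|_K)(1+z\sqrt T)}T\right).$$

PiSTOL has $R=O((1+\|h\|_K)\sqrt{T\ln T})$ for $\|h\|_K\le T$. For a smooth loss under the source condition, (1) then gives
$$\Delta(\bar f_T)=O\Big(T^{-\frac{2\beta}{2\beta+1}}\,\ln(1/\delta)\sqrt{\ln(T/\delta)}\Big)$$
with probability at least $1-2\delta$, for all $0<\beta\le\frac12$ and $\delta\le\frac12$.

The factor in front of $\Delta(h)$ cannot be replaced by 1. To see this, rewrite each sample of Theorem 5 with input $|y|$, label $\operatorname{sign}y$, and the linear kernel. The labels become binary, while PiSTOL's iterates and the risks on $\mathcal H_K$ stay the same.

## 6 Related Work

The closest work is by Carmon and Hinder [5]. They prove that an unknown norm costs a factor $\Omega(\sqrt{\ln U})$ in expectation. For gradient-based methods, they also prove a factor $\Omega(\sqrt{\ln\ln U})$ at constant probability. The coin behind Theorem 1 is essentially their instance, and the asymmetric use of two hypotheses goes back to constrained risk inequalities [3]. Their quantile bounds treat each $\delta$ separately, so the algorithm may depend on it. What is new here is the constraint linking different confidence levels, its sharp form, and its sufficiency. Corollary 2 also gives the exact constant in their bound in expectation.

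When $\delta$ is known, adaptation to the norm is cheap [4, 20, 10]. Lawrence et al. [13] show that it costs only a constant factor, using the regularizer $\|f\|$. This corresponds to the point of (4) where $C$ vanishes up to one level and is infinite beyond it. Theorem 1 shows that the dependence of these methods on $\delta$ cannot be removed.

Zhang and Cutkosky [20] observed that the large iterates of parameter-free algorithms obstruct the usual concentration arguments. Proposition 24 of [22] shows that no constant step size makes averaged SGD minimax at all confidence levels on an unbounded domain. These results concern particular algorithms. In heavy-tailed mean estimation, an impossibility result for all $\delta$-independent estimators was proved in [8]. In our setting the gradients are bounded, and the heavy tail is created by model selection.

Theorem 5 hides a rare sample from the learner. This device is used for unknown Lipschitz constants in [5, 1, 11], and [12] circumvents it by clipping the predictions. Distributions with frequent small margins and rare large ones appear in the lower bounds of [9] for logistic regression. Theorem 6 uses clipping only in the analysis.

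## 7 Discussion

For Lipschitz losses, knowing either the norm or the confidence level is enough to obtain the product $Uz$. A learner that knows neither must choose a pair of profiles satisfying (4), and a convex regularizer implements any such choice.

Some questions remain. Our lower bounds are worst-case statements, and the hard distributions depend on $T$. For margin losses we have found the frontier only up to constant factors. Theorem 6 does not cover the faster rates of [18] for zero optimal risk. Finally, the learner (2) is a batch method. By [5], the exact frontier for methods that see one gradient per sample must differ from (4) for nearly linear $A$, and we have not determined it.

## Appendix A: A One-pass Variant

Let $1\le\varphi_1\le\varphi_2\le\cdots$ tend to infinity. In phase $k=1,2,\dots$, run SGD from $0$ with step size
$$\eta_k=\frac{2^k}{8\varphi_k\sqrt T}.$$
When an update produces a point of norm at least $2^k$, discard that point and begin the next phase. Return the average $\bar f_T$ of the $T$ points at which gradients were taken. Doubling schemes and tests on the distance traveled are familiar from [19, 4, 10]. Here the confidence of the test grows with the scale.

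**Theorem 7.** *Assume that the target has norm at most $U$, and let $z\ge1$. Let $J$ be the least $k$ with $2^k\ge4U$ and $\varphi_k\ge z$. With probability at least $1-2e^{-z^2/2}$,*
$$\sqrt T\,\Delta(\bar f_T)\le9U\sum_{k\le J}\varphi_k+2^{J+1}z.$$

With $\varphi_k=2^{(q-1)k}$, the bound is $O_q(2^{qJ})=O_q(U^q+z^{q/(q-1)})$. This matches the orders in Corollary 3.

## Appendix B: Proofs

### B.1 Standard Tools

We use symmetrization and the inequalities of Hoeffding, Azuma, McDiarmid and Efron–Stein [2]. We also use the following three results [14, 2], where the $\varepsilon_t$ are independent uniform signs.

- *Contraction.* If each $\phi_t$ is 1-Lipschitz with $\phi_t(0)=0$, then $\mathbb E\sup_p|\sum_t\varepsilon_t\phi_t(p_t)|\le2\,\mathbb E\sup_p|\sum_t\varepsilon_tp_t|$, with $p$ ranging over any bounded subset of $\mathbb R^T$.
- *Lévy's inequality.* Partial sums of independent symmetric random vectors in a normed space satisfy $\mathbb E\max_{n\le T}\|S_n\|\le2\,\mathbb E\|S_T\|$.
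- *Talagrand's inequality.* Take a separable class of functions with values in $[0,b]$ and variances at most $\sigma^2$. Let $S$ be the largest absolute deviation of their empirical means. With probability at least $1-e^{-u}$, we have $S\le c(\mathbb ES+\sigma\sqrt{u/T}+bu/T)$, where $c$ is universal.

We write $\mathbb E_t$ for the expectation given the first $t-1$ samples.

### B.2 Proof of Lemma 1

The functions $(\ell(f(\boldsymbol x),y)-\ell(0,y))/\|f\|_K$ take values in $[-1,1]$. Changing one sample therefore changes $Z$ by at most $2/\sqrt T$, and McDiarmid's inequality gives $P(Z>\mathbb EZ+z)\le e^{-z^2/2}$. By symmetrization, it remains to prove that for every fixed sample
$$\mathbb E_\varepsilon\sup_{f\ne0}\frac{\big|\sum_t\varepsilon_t\big(\ell(\langle f,k_t\rangle,y_t)-\ell(0,y_t)\big)\big|}{\|f\|_K}\le30\sqrt T,\qquad k_t=K(\boldsymbol x_t,\cdot).\tag{7}$$

*Reduction to a single kink.* The right derivative $\ell'(\cdot,y_t)$ is nondecreasing, with values in $[-1,1]$. Let $\tau_t\in[-\infty,\infty]$ be random, with $P(\tau_t\le p)=(1+\ell'(p,y_t))/2$ for real $p$. Then
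$$\ell(p,y_t)-\ell(0,y_t)=\mathbb E_{\tau_t}\chi_{\tau_t}(p),\qquad\chi_\tau(p)=\int_0^p\operatorname{sign}(p'-\tau)\,dp'.$$
By Jensen's inequality, it is enough to prove (7) for the functions $\chi_{\tau_t}$ with fixed thresholds. Since $\chi_\tau(p)=\chi_{-\tau}(-p)$, we may replace some $k_t$ by $-k_t$ and assume $\tau_t\ge0$. In this case $\chi_{\tau_t}(p)=-p+2(p-\tau_t)_+$.

The linear part contributes at most $\mathbb E\|\sum_t\varepsilon_tk_t\|_K\le\sqrt T$. For the other part, write $f=2^jv$ with $j\in\mathbb Z$ and $\frac12<\|v\|_K\le1$. The left side of (7) is then at most $\sqrt T+4\,\mathbb EG$, where
$$G=\sup_{j\in\mathbb Z}\ \sup_{\|v\|_K\le1}\Big|\sum_t\varepsilon_t\big(\langle v,k_t\rangle-2^{-j}\tau_t\big)_+\Big|.$$

*Separating the scales.* Only the indices in $I_j=\{t:\tau_t\le2^j\}$ contribute. For $\theta\ge0$ we have $(p-\theta)_+=p_+-\min\{p_+,\theta\}$. Hence $G\le\sup_jX_j+\sup_jY_j$, where
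$$X_j=\sup_{\|v\|_K\le1}\Big|\sum_{t\in I_j}\varepsilon_t\langle v,k_t\rangle_+\Big|,\qquad Y_j=\sup_{\|v\|_K\le1}\Big|\sum_{t\in I_j}\varepsilon_t\min\{\langle v,k_t\rangle_+,\,2^{-j}\tau_t\}\Big|.$$
The sets $I_j$ are nested, so Lévy's inequality and contraction give $\mathbb E\sup_jX_j\le4\sqrt T$.

Contraction also gives $\mathbb EY_j\le2\sqrt T$ for each $j$. Flipping $\varepsilon_t$ changes $Y_j$ by at most $2^{1-j}\tau_t$ if $t\in I_j$, and has no effect otherwise. By the Efron–Stein inequality,
$$\sum_j\operatorname{Var}Y_j\le\sum_t\ \sum_{j:\,2^j\ge\tau_t}4^{-j}\tau_t^2\le\frac43T.$$
Therefore
$$\mathbb E\sup_jY_j\le\sup_j\mathbb EY_j+\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le3.2\sqrt T.$$
Since $1+4(4+3.2)<30$, this proves (7). ∎

### B.3 Proof of Theorem 1

We first prove a change-of-measure bound with the sharp Gaussian exponent.

**Lemma 2.** *Let $P$ and $P'$ be the laws of $T$ independent signs with means $\mu\ge0$ and $-\mu'\le0$, respectively, together with a common independent seed. Assume $\mu+\mu'<1$, and let $d=\sqrt T\operatorname{artanh}(\mu+\mu')$. If $P(E)\ge2e^{-u^2/2}$ with $u>0$, then $P'(E)\ge e^{-(d+u)^2/2}$.*

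*Proof.* A sign $\sigma$ with mean $\tanh\theta$ has probability $e^{\theta\sigma}/(2\cosh\theta)$. Let $\theta,\theta'$ be the parameters of the two laws. The function $\operatorname{artanh}$ is superadditive on $[0,1)$, so $0\le\theta-\theta'\le d/\sqrt T$.

Let $L=\ln(dP/dP')$. Since $(\ln\cosh)''\le1$, we have $\mathbb E_PL\le d^2/2$. Also, $L$ is a sum of independent terms, each with range $2(\theta-\theta')$. Hoeffding's inequality gives $P(L>d^2/2+ud)\le e^{-u^2/2}$. Hence
$$P'(E)\ge e^{-d^2/2-ud}\,P\big(E\cap\{L\le d^2/2+ud\}\big)\ge e^{-(d+u)^2/2}.\qquad∎$$

*Proof of Theorem 1.* Fix $0<s<\sqrt T\tanh((z-u)/\sqrt T)$. It is enough to prove $\sqrt A+\sqrt C\ge\sqrt{Us}$. We may assume $A<Us$ and, by a limiting argument, $A>0$. Set
$$m=\sqrt{sA/U}\in(0,s),\qquad m'=s-m.$$

Let the input always be $\boldsymbol x_\circ$, and let the label be $U(1+\sigma)/2$ for a random sign $\sigma$ with mean $\mu$. The risk is a convex function of $v=\hat f(\boldsymbol x_\circ)$. It is affine on $[0,U]$, with slope $-\mu$. We use two values of $\mu$.

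- Under $P$, take $\mu=m/\sqrt T$. The target is $UK(\boldsymbol x_\circ,\cdot)$, and $\sqrt T\Delta\ge m(U-v)$ for all real $v$.
- Under $P'$, take $\mu=-m'/\sqrt T$. The target is zero, and $\sqrt T\Delta\ge m'v$ for all real $v$.

By the first assumption, the event $E=\{v\ge U-A/m\}$ has $P(E)\ge2e^{-u^2/2}$. In Lemma 2 we have $d<z-u$, so $P'(E)>e^{-z^2/2}$. Thus $E$ intersects the event in the second assumption, and
$$C\ge m'(U-A/m)=\big(\sqrt{Us}-\sqrt A\big)^2.$$

For (3), take $u=\sqrt{2\ln4}<5/3$ and use
$$\sqrt T\tanh(w/\sqrt T)\ge w-\frac{w^3}{3T}\ge w-\frac13\qquad\text{for }0\le w\le T^{1/3}.\tag{8}$$
∎

### B.4 Proof of Theorem 2

We first show that
$$m(r)(U-r)\le A(U)\qquad\text{for }0<r<U.\tag{9}$$
Consider any $z$ with $z>C(z)/r$. Then $Uz>C(z)$, and the AM–GM inequality and (4) give
$$\Big(z-\frac{C(z)}r\Big)(U-r)=Uz+C(z)-zr-\frac{UC(z)}r\le\big(\sqrt{Uz}-\sqrt{C(z)}\big)^2\le A(U).$$
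This proves (9), and shows that $m$ is finite.

The function $m$ is nonnegative and nondecreasing. It is convex in $1/r$, and hence continuous. We set $m(0)=m(0^+)$, so that (9) also holds at $r=0$. Moreover, $m(r)>0$ for large $r$. Thus $\psi$ is convex, nondecreasing, differentiable and unbounded. Since the loss is nonnegative, the minimum in (2) is attained.

Let $r=\|\hat f\|_K$ and $\|h\|_K\le U$. Compare $\hat f$ with $(1-\theta)\hat f+\theta h$ in (2). By convexity,
$$\theta\sqrt T\big(\hat{\mathcal E}(\hat f)-\hat{\mathcal E}(h)\big)\le\psi\big(r+\theta(U-r)\big)-\psi(r).$$
Dividing by $\theta$ and letting $\theta\downarrow0$ gives $\sqrt T(\hat{\mathcal E}(\hat f)-\hat{\mathcal E}(h))\le m(r)(U-r)$.

Let $\xi=z+60$. On the event $Z\le\xi$ of Lemma 1,
$$\sqrt T\big(\mathcal E(\hat f)-\mathcal E(h)\big)\le m(r)(U-r)+\xi(r+U).$$
If $r\le U$, the right side is at most $A(U)+2U\xi$ by (9). If $r>U$, it equals $(\xi-m(r))(r-U)+2U\xi$. This is at most $C(\xi)+2U\xi$, because $\xi-m(r)\le C(\xi)/r$. ∎

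### B.5 Proofs of the Corollaries

*Corollary 1.* Apply (3) with $U=\sqrt T$ and $z=9M+2$. Every tail profile then has $C(z)\ge4M\sqrt T$. So the bound $\Delta(\hat f)\le1$ fails with probability greater than $e^{-z^2/2}\ge e^{-61M^2}$ on some distribution with zero target. ∎

*Corollary 2.* Let $z$ be large and $u=\sqrt{2\ln(2z)}$, so that $2e^{-u^2/2}=1/z$. Define $U\ge1$ by
$$\sqrt{2\gamma\ln U}+M=z-u-3.$$
On targets of norm at most $U$, we have $\sqrt T\Delta\le U(z-u-2)$ with probability at least $1/z$. This is immediate for the median, and follows from Markov's inequality for the mean. Theorem 1 and (8) give
$$C(z)\ge U\big(\sqrt{z-u-1}-\sqrt{z-u-2}\big)^2\ge\frac U{4z}=\exp\Big((1-o(1))\frac{z^2}{2\gamma}\Big).$$

For the converse, take $A(U)=U\sqrt{2\gamma\ln\max\{1,U\}}$ and $C(z)=ze^{z^2/(2\gamma)}$. If $U\ge e^{z^2/(2\gamma)}$ then $A(U)\ge Uz$, and otherwise $C(z)\ge Uz$. So (4) holds, and (5) gives both claims. ∎

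*Corollary 3.* The expression $\sqrt{Uz}-\sqrt{\lambda U^q}$ is concave in $\sqrt U$. It is maximized at $U_z=(z/(q^2\lambda))^{1/(q-1)}$, where it equals $(1-1/q)\sqrt{U_zz}$. Applying (3) at $U_z$ gives the lower bound.

The same calculation shows that $A(U)=\lambda U^q$ and $C(z)=(1-1/q)^2U_zz$ satisfy (4). For this $C$, the function $m(r)$ is a multiple of $r^{q-1}$. The upper bounds now follow from (5). ∎

### B.6 Proofs of Theorems 3 and 5

For $0<\kappa\le1$ and $0<|\nu|\le\frac12$, define $\rho_{\kappa,\nu}$ as follows. The input is $\boldsymbol x_\circ$. The label is $-1$ or $\kappa$, with odds $\kappa(1+\nu)$ to $1$.

**Lemma 3.** *Use the margin loss $\ell_\circ$, and write $v=f(\boldsymbol x_\circ)$.*

- *If $\nu>0$, the target has norm at most 1, and $\Delta(f)\ge\frac25\nu\kappa v$.*
- *If $\nu<0$, the target has norm at most $1/\kappa$, and $\Delta(f)\ge\frac25|\nu|(\frac12-\kappa v)$.*

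*Proof.* Let $w=P(y=\kappa)\ge\frac25$. The risk is $w[\ell_\circ(\kappa v)+\kappa(1+\nu)\ell_\circ(-v)]$. For $\nu>0$, its derivative vanishes at $v=\frac1{1+\nu}-\frac32\in[-\frac56,-\frac12]$. For $\nu<0$, it vanishes at $v=(\frac12+|\nu|)/\kappa$.

On $[0,1/(2\kappa)]$ the risk is affine with slope $w\kappa\nu$, and by convexity it lies above this line everywhere. Compare with the left endpoint when $\nu>0$ and with the right endpoint when $\nu<0$. Together with $\Delta\ge0$, this gives the two bounds. ∎

*Proof of Theorem 3.* Set $\kappa=1/U$ and $\nu=\frac z8\sqrt{U/T}\le\frac18$. Let $P$ and $P'$ correspond to $\rho_{\kappa,-\nu}$ and $\rho_{\kappa,\nu}$. Assume $A(U)<z\sqrt U/80=\sqrt T\nu/10$. By Lemma 3, the event $E=\{\kappa\hat f(\boldsymbol x_\circ)>\frac14\}$ has $P(E)\ge\frac12$.

The $\chi^2$ divergence of a Bernoulli law with odds $o$ from one with odds $o'$ is $(o-o')^2/(o'(1+o)^2)$. Here this is at most $4\kappa\nu^2$, so
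$$\mathrm{KL}(P\|P')\le4T\kappa\nu^2=z^2/16.$$
Data processing gives $\mathrm{KL}(P\|P')\ge\frac12\ln(1/P'(E))-\ln2$. For $z\ge2$, it follows that
$$P'(E)\ge\tfrac14e^{-z^2/8}>e^{-z^2/2}.$$
On $E$, the excess risk under $\rho_{\kappa,\nu}$ exceeds $\nu/10$. Hence $C\ge\sqrt T\nu/10$. ∎

*Proof of Theorem 5.* Use $\rho_{\kappa,1/2}$ with $\kappa=16\Lambda/T$. Its target has norm at most 1. The marginal is a point mass at $\boldsymbol x_\circ$, so $L_K$ is the identity and the source condition holds for every $\beta$.

All the labels equal $\kappa$ with probability $(1+\frac32\kappa)^{-T}\ge e^{-24\Lambda}$. On this sequence, $\sum_t|s_t|\le\kappa T=16\Lambda$. The competitor $h=K(\boldsymbol x_\circ,\cdot)/\kappa$ has norm $T/(16\Lambda)$ and loss $\ell_\circ(1)=\frac18$ in every round. By convexity and (6),
$$1-\kappa\bar f_T(\boldsymbol x_\circ)\le\ell_\circ\big(\kappa\bar f_T(\boldsymbol x_\circ)\big)\le\frac18+\frac18+\frac{4\Lambda+\Lambda}{16\Lambda}=\frac9{16}.$$
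Lemma 3 now gives $\Delta(\bar f_T)\ge\frac25\cdot\frac12\cdot\frac7{16}>\frac1{12}$. ∎

### B.7 Proof of Theorem 4

Let $D=2^k\le2N$ with $k\ge0$. Consider the functions
$$\frac{\ell(f(\boldsymbol x),y)}{\max\{1,\mathcal E(f)\}},\qquad\|f\|_K\le D.$$
They take values in $[0,2D]$ and have means at most 1, so their variances are at most $2D$. By Lemma 1 and $0\le\ell(0,y)\le1$, their expected largest deviation is at most $61D/\sqrt T$.

Apply Talagrand's inequality with $u=z^2/2+k+1\le z^2+D$. If $c_1\le\frac13$, then $Du\le6N^2\le T$, and so $Du/T\le\sqrt{Du/T}$. Take a union bound over $k$. For a universal $c_2$, with probability at least $1-e^{-z^2/2}$, every $f$ with $\|f\|_K\le N$ satisfies
$$|\mathcal E(f)-\hat{\mathcal E}(f)|\le\frac{c_2}2\cdot\frac{r+z\sqrt r}{\sqrt T}\,\max\{1,\mathcal E(f)\},\qquad r=\max\{1,\|f\|_K\}.\tag{10}$$
Choose $c_1\le\min\{\frac13,\frac1{2c_2}\}$, so that the coefficient of the maximum is at most $\frac12$.

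The penalty is smallest at $0$, so $\hat{\mathcal E}(\hat f)\le\hat{\mathcal E}(0)\le1$. Then (10) gives $\mathcal E(\hat f)\le2$. We may assume $\mathcal E(h)\le1$, since otherwise $0$ is a better competitor. Let $r=\max\{1,\|\hat f\|_K\}$. The optimality of $\hat f$ and (10) give
$$\sqrt T\big(\mathcal E(\hat f)-\mathcal E(h)\big)\le c_2\big[A(U)-A(r)+r+z\sqrt r+U+z\sqrt U\big]\le2c_2\big(A(U)+C(z)\big).\qquad∎$$

### B.8 Proof of Theorem 6

Let $\tilde f_t$ be $f_t$ clipped to $[-B,B]$. Define
$$N_t=\ell(y_tf_t(\boldsymbol x_t))-\ell(y_t\tilde f_t(\boldsymbol x_t)),\qquad V_t=\ell(y_t\tilde f_t(\boldsymbol x_t))-\ell(y_th(\boldsymbol x_t)).$$
The labels are $\pm1$ and $B$ minimizes the convex loss, so $N_t\ge0$. We also have $|V_t|\le W:=B+\|h\|_K$, and
$$\mathbb E_tV_t+\Delta(h)=\Delta(\tilde f_t)\ge0.$$
The regret assumption says that $\sum_{i\le t}(N_i+V_i)\le R$ on every sequence and for every $t\le T$. Set
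$$M=R+T\Delta(h)+W(1+z\sqrt T).$$

By the maximal form of Azuma's inequality, with probability at least $1-e^{-z^2/2}$,
$$\sum_{i\le t}V_i\ge\sum_{i\le t}\mathbb E_iV_i-Wz\sqrt T\qquad\text{for all }t\le T.$$
Call this event $E$. On $E$,
$$\sum_{t\le T}\big(N_t+\Delta(\tilde f_t)\big)\le M.\tag{11}$$

The regret bound still holds if the $t$-th sample is replaced by any other, and this replacement does not change $f_t$. So on $E$, every possible value of $N_t$ given the past is at most
$$R+W-\sum_{i<t}(N_i+V_i)\le M.$$
Hence $\mathbb E_tN_t=\mathbb E_tN_t'$ on $E$, where $N_t'=\min\{N_t,M\}$.

Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le t}(\frac12\mathbb E_iN_i'-N_i')/M\big)$ is a supermartingale. So with probability at least $1-e^{-z^2/2}$,
$$\sum_t\mathbb E_tN_t'\le2\sum_tN_t'+Mz^2.$$
On the intersection of the two events, convexity and (11) give
$$T\Delta(\bar f_T)\le\sum_t\big(\mathbb E_tN_t+\Delta(\tilde f_t)\big)\le(2+z^2)M.\qquad∎$$

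### B.9 Proof of Theorem 7

Let $h$ be the target, $g_t$ the stochastic subgradient at $f_t$, and $X_t=\langle g_t,f_t-h\rangle$. Then $\mathbb E_tX_t\ge\Delta(f_t)\ge0$.

Let $r_k$ be the norm of the point produced by the last update of phase $k$, so that $r_k\le\frac98\,2^k$. Expanding the squared distance to $h$ and telescoping over the phase gives
$$\sum_{t\text{ in phase }k}X_t\le\frac{2Ur_k-r_k^2}{2\eta_k}+\frac{\eta_kT}2\le\Big(9U\varphi_k+\frac{2^k}{16}\Big)\sqrt T.\tag{12}$$

Let $D=2^J$. In the phases up to $J$ we have $|X_t|\le\frac54D$. The phase of round $t$ is determined by the past, so Azuma's inequality applies to sums restricted to given phases.

If phase $J$ triggers a restart, then $r_J\ge D\ge4U$. The middle expression in (12) is then at most
$$-\big(2\varphi_J-\tfrac1{16}\big)D\sqrt T<-\tfrac54Dz\sqrt T.$$
By Azuma's inequality, this has probability at most $e^{-z^2/2}$.

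Otherwise every round lies in a phase $k\le J$. Apply Azuma's inequality to the rounds of these phases. Outside a further event of probability $e^{-z^2/2}$,
$$\sum_t\Delta(f_t)\le\sum_tX_t+\tfrac54Dz\sqrt T.$$
Summing (12) over $k\le J$ and using the convexity of $\Delta$ completes the proof. ∎
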